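# The Exact Margin of a Class of Axis–Angle Control Laws Against Constant Attitude-Feedback Delay

Claude

*Autonomous unpublished manuscript*

**Abstract—** We determine how much constant delay in the attitude feedback the axis–angle laws of Gonçalves, Bena, and Pérez-Arancibia can tolerate globally, assuming known inertia, undelayed rate measurements, and unsaturated torque. We consider positive scaling functions with $|\gamma'|\le g$ and $\gamma(\Theta)\le 2g\sin(\Theta/2)$, where $g=\gamma'(0)$. For all positive gains, we give an explicit delay $h^\star$ below which every solution of the unswitched loop converges to the desired attitude. With hysteretic switching that satisfies an explicit gap condition, the loop is globally exponentially stable. The bound is exact for this class, because the quaternion law fails at every delay $h\ge h^\star$. It equals the linear delay margin when the rate gain is at least $2g$ times the derivative gain, and it can otherwise be an arbitrarily small fraction of that margin. The sine bound on $\gamma$ cannot be relaxed at any angle.

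## I. Introduction

No continuous time-invariant feedback globally asymptotically stabilizes the attitude of a rigid body [2]. A standard remedy is to switch the sign of the error quaternion with hysteresis [3]. Recently, Gonçalves, Bena, and Pérez-Arancibia [1] replaced the factor $\sin(\Theta/2)$ of quaternion feedback with a class $\mathcal K$ function $\gamma$ of the error angle. Their main theorem asserts global asymptotic stability on $\Theta\in[0,2\pi)$ when $k_\alpha>k_\delta k_\omega/4$. It does not cover switching, convergence rates, or latency. It also needs a correction, because fast solutions leave that domain (Section III-D).

Attitude estimates often arrive later than gyro readings, and several results address delay. Chunodkar and Akella [4] and Mazenc and Akella [5] obtain regional stability conditions. Samiei, Sanyal, and Butcher [6] and Vilela, Figueredo, and Ishihara [7] give linear matrix inequalities. Bahrami and Namvar [8] design a delay-dependent gain. These works cover effects that we do not, such as delayed torque, variable delay, or unknown inertia, but their conditions for the nonlinear loop are only sufficient. We know of no earlier delay bound that is both necessary and sufficient for global stability of such a loop.

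In this letter, we obtain such a bound for a constant delay in the attitude channel, with known inertia. For scaling functions that obey a slope bound and a sine bound, we show that the worst-case limit is set by either a linear instability or a steady coning motion. This yields a formula for the margin that is valid for all positive gains. Below the margin, hysteresis with a sufficient gap gives global exponential stability. We also show that the unswitched laws of [1] with $\gamma'(0)>0$ acquire periodic solutions under arbitrarily small delays. In contrast, the sigmoid and gains flown in [1], switched at $270^\circ$, are globally asymptotically stable for every delay below the linear margin of $\pi/15$ s.

Our sufficiency argument adapts Popov's frequency method, as developed for pendulum-like systems with scalar phases [9], [10]. That a frequency criterion can be exact in low order is known from Kalman's problem [11]. The new ingredients are the coning solutions that attain the criterion, a zero count showing that nothing else obstructs it, and the treatment of the switches.

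***Notation—***

1. $|\cdot|$ is the Euclidean norm, $\otimes$ is the quaternion product, and $\mathbf 1$ is the identity quaternion. Vectors are identified with pure quaternions.
2. $C$ denotes positive constants that may depend on the controller and the delay, but not on the solution or the time interval.

## II. Background

The attitude $q_b$ and angular velocity $\omega_b$ of the body obey

$$\dot q_b=\tfrac12 q_b\otimes\omega_b,\qquad J\dot\omega_b=\tau-\omega_b\times J\omega_b .$$

Let $q_d$ be a $C^2$ reference with rotation matrix $R_d$ and $\dot q_d=\frac12q_d\otimes\omega_d$. We use the errors

$$q=\pm\, q_d\otimes q_b^{-1}=\begin{bmatrix}m\\ n\end{bmatrix}=\begin{bmatrix}\cos\frac\Theta2\\ u\sin\frac\Theta2\end{bmatrix},\qquad \omega=R_d(\omega_d-\omega_b),$$

where $\Theta\in[0,2\pi]$ and $|u|=1$. As in [12], the velocity error does not involve the current attitude. Differentiation gives $\dot q=\frac12\omega\otimes q$, and hence

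$$\dot\Theta=u^T\omega,\qquad |\omega|^2=4|\dot q|^2=\dot\Theta^2+4\sin^2\tfrac\Theta2\,|\dot u|^2. \tag{1}$$

The sign of $q$ is chosen by the hysteresis rule of [3]. Fix a threshold $\bar\Theta\in(\pi,2\pi)$, and replace $q$ by $-q$ whenever $\Theta$ reaches $\bar\Theta$. Such a *switch* maps $(\bar\Theta,u)$ to $(2\pi-\bar\Theta,-u)$. We write $\bar\Theta=2\pi$ for the loop that never switches.

## III. Axis–Angle Attitude Control With Delay

### A. The Control Laws

Let $\gamma\in C^1[0,\bar\Theta]$ with $\gamma(0)=0$, and set $\alpha=\gamma(\Theta)u$. For gains $k_\alpha,k_\omega>0$, $k_\delta\ge0$, and a constant delay $h\ge0$, we apply

$$\begin{aligned}\tau&=J\left(R_d^Tv+\dot\omega_d+\omega_b\times\omega_d\right)+\omega_b\times J\omega_b,\\ v(t)&=k_\alpha\alpha(t-h)+k_\delta\dot\alpha(t-h)+k_\omega\omega(t).\end{aligned}\tag{2}$$

Here $\dot\alpha$ is the ordinary derivative between switches, so the torque contains no impulses. The switching rule runs on the delayed error.

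For a constant reference, (2) is the law of [1] fed with a late attitude, and $h$ need not be known. For a moving reference, each measurement must be compared with the reference at the time it was taken. The feedforward term then differs from that of [1], but the error equations at $h=0$ are the same.

We call $\gamma$ *admissible* if $g=\gamma'(0)>0$ and

$$|\gamma'(\Theta)|\le g,\qquad 0<\gamma(\Theta)\le 2g\sin\tfrac\Theta2\qquad(0<\Theta\le\bar\Theta,\ \Theta\ne2\pi).\tag{3}$$

The *quaternion profile* $2g\sin(\Theta/2)$ is admissible. When $\bar\Theta<2\pi$, so are the sigmoids of [1] with a suitable saturation level (Section III-D). Put $U(\Theta)=\int_0^\Theta\gamma$. For admissible $\gamma$, the vector $\alpha$ is a $C^1$ function of $q$, and (1) gives, between switches,

$$\dot U=\alpha^T\omega,\qquad |\dot\alpha|^2=\gamma'^2\dot\Theta^2+\gamma^2|\dot u|^2\le g^2|\omega|^2.\tag{4}$$

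### B. Closed-Loop Dynamics and Coning Motions

Substituting (2) gives $\dot\omega=-v$. Write $a_0=gk_\alpha$, $a_1=gk_\delta$, and $p=k_\omega$. Unless stated otherwise, the proofs replace $\gamma$ by $\gamma/g$, so that $g=1$ and

$$\dot q=\tfrac12\omega\otimes q,\tag{5a}$$

$$\dot\omega+p\omega=-a_0\alpha(t-h)-a_1\dot\alpha(t-h).\tag{5b}$$

The initial data are a continuous $\omega$ on $[-h,0]$ and a value $q(-h)$, with $\Theta(-h)<\bar\Theta$ if switching is used. Equation (5a) and the switching rule hold for $t\ge-h$, and (5b) holds for $t\ge0$. By (4), $\omega$ cannot escape in finite time. Switches therefore do not accumulate, and solutions exist for all $t\ge 0$.

Let

$$X(t)=\sup_{[t-h,t]}(\Theta+|\omega|).$$

The equilibrium $(\mathbf 1,0)$ is *globally exponentially stable* (GES) if there is $\nu>0$ such that every solution satisfies $X(t)\le Ce^{-\nu t}X(0)$. When $\bar\Theta<2\pi$, $\Theta$ is within a constant factor of the physical error $\min\{\Theta,2\pi-\Theta\}$, so this is exponential stability on $SO(3)\times\mathbb R^3$.

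The transfer function from $\alpha$ to $-\omega$ is $G(s)=e^{-sh}(a_0+a_1s)/(s+p)$. For $\Omega\ge0$ we have $G(i\Omega)=-M(\sin\psi+i\cos\psi)$, where

$$M=\sqrt{\frac{a_0^2+a_1^2\Omega^2}{p^2+\Omega^2}},\qquad \psi=\Omega h-\varphi,\qquad \varphi=\arctan\frac p\Omega+\arctan\frac{a_1\Omega}{a_0}.$$

Set $M_0=a_0/p$ and $r=(\Omega^2-M^2)/M$. We use two elementary facts.

- The ratio $\Omega/M$ increases strictly from $0$ to $\infty$. Thus $r=\Omega(\Omega/M-M/\Omega)$ has a single zero $\Omega_0$, after which it increases strictly to $\infty$. Let $\Omega_1$ solve $r=M_0$.
- We have $0<\varphi<\pi$, and $\varphi/\Omega$ has a negative derivative. Thus, for $h>0$, $\psi=\Omega(h-\varphi/\Omega)$ has a single zero $\Omega_a$. It lies in $(-\pi,0)$ before $\Omega_a$ and has a positive derivative from there on. Let $\Omega_b$ solve $\psi=\pi/2$.

Define

$$H(\Omega)=\frac{\varphi(\Omega)+\arcsin\big(r(\Omega)/M_0\big)}{\Omega},\qquad h_{\rm lin}=H(\Omega_0),\qquad h^\star=\min_{[\Omega_0,\Omega_1]}H.\tag{6}$$

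Then $0<h^\star\le h_{\rm lin}$, and both numbers depend only on $a_0$, $a_1$, and $p$.

A *coning solution* is a nonconstant periodic solution on which $\Theta$ is constant.

**Lemma 1.** *Let $\Omega$ satisfy $0<\psi<\pi$, put $\Lambda=(M^2+M_0M\sin\psi)^{1/2}$, and define $\Theta\in(0,2\pi)$ by $\cos(\Theta/2)=M\cos\psi/\Lambda$. If $\gamma$, admissible or not, satisfies*

$$\gamma(\Theta)=2g\,\frac\Omega\Lambda\,\sin\frac\Theta2,\tag{7}$$

*then the unswitched loop has a coning solution with angle $\Theta$.*

*Proof.* Let $S=\sin(\Theta/2)$, and define $\chi\in(0,\pi/2)$ by $\tan^2\chi=M\sin\psi/M_0$. Then

$$\Lambda S\sin\chi=M\sin\psi,\qquad \Lambda S\cos^2\chi=M_0\sin\chi.$$

Identify the plane orthogonal to the coordinate vector $e_3$ with $\mathbb C$, and take $u(t)=e^{i\Omega t}\cos\chi-e_3\sin\chi$. The resulting quaternion satisfies $\dot q=\frac\Omega2(e_3\otimes q-q\otimes e_3)$. Hence (5a) holds with $\omega=\Omega(e_3-Re_3)$, where $R$ is the rotation matrix of $q$. Rodrigues' formula and (7) give

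$$\begin{aligned}\omega&=2\Omega S\cos\chi\left[S\cos\chi\;e_3+\left(S\sin\chi+i\cos\tfrac\Theta2\right)e^{i\Omega t}\right]\\&=\gamma(\Theta)\left[G(0)\,e_3\sin\chi-G(i\Omega)e^{i\Omega t}\cos\chi\right].\end{aligned}$$

This is the steady response of $-G$ to $\alpha=\gamma(\Theta)u$, so (5b) holds. $\square$

### C. Stability Analysis

**Theorem 1.** *Let $k_\alpha,k_\omega>0$ and $k_\delta\ge0$, let the delay $h\ge0$ be constant, and let $\gamma$ be admissible.*

*(a) If $h<h^\star$, every solution with finitely many switches converges to $(\mathbf 1,0)$ or $(-\mathbf 1,0)$. In particular, when $\bar\Theta=2\pi$, every solution converges to the desired attitude.*

*(b) If $h<h^\star$, $\bar\Theta<2\pi$, and the gap condition*

$$g\int_{2\pi-\bar\Theta}^{\bar\Theta}\gamma\ \ge\ c\left[\gamma(\bar\Theta)+\gamma(2\pi-\bar\Theta)\right]\max_{[0,\bar\Theta]}\gamma\tag{8}$$

*holds with $c=17(1+gk_\delta/k_\omega)(1+4k_\delta k_\omega/k_\alpha)$, then $(\mathbf 1,0)$ is GES.*

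*(c) The equilibrium $(\mathbf 1,0)$ is locally exponentially stable if and only if $h<h_{\rm lin}$. If $h^\star\le h<h_{\rm lin}$, the quaternion profile has a coning solution with $\Theta\le\pi$, for every $\bar\Theta$.*

*(d) If $k_\omega\ge2gk_\delta$, then $h^\star=h_{\rm lin}$. For fixed $g,k_\alpha,k_\delta>0$, the ratio $h^\star/h_{\rm lin}$ tends to zero as $k_\omega\to0$.*

Thus, under (8), the switched loop is GES **if and only if** $h<h^\star$ in two cases: for the quaternion profile with any gains, and for every admissible profile when $k_\omega\ge2gk_\delta$. Condition (8) does not involve $h$, so one controller serves the entire range of delays.

The proof uses three lemmas about the function

$$\Pi_\lambda(\Omega)=\Omega^2-|G(i\Omega)|^2+\lambda\operatorname{Re}G(i\Omega)=M(r-\lambda\sin\psi).$$

With $x=\Omega^2$, write $F(x)=(x+p^2)\Pi_\lambda=Q(x)+\lambda P(x)$, where

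$$\begin{aligned}Q(x)&=x^2+(p^2-a_1^2)x-a_0^2,\\ P(x)&=(a_0p+a_1x)\cos(h\sqrt x)+(a_1p-a_0)\sqrt x\sin(h\sqrt x).\end{aligned}$$

**Lemma 2.** *Let $0<h\le h_{\rm lin}$ and $\lambda>0$. There are no points $0\le y_1<y_2<y_3<y_4\le\Omega_b^2$ with*

$$F(y_1)\ge F(y_2),\qquad F(y_2)<F(y_3),\qquad F(y_3)\ge F(y_4).$$

*Proof.* Let $j=1$ if $a_1>0$ and $j=0$ otherwise. The function $P$ is real entire of order $1/2$. With $E(s)=(s+p)e^{sh}$,

$$2P(-s^2)=a_0[E(s)+E(-s)]-a_1s[E(s)-E(-s)].$$

For $\operatorname{Re}s>0$ we have $|E(-s)|<|E(s)|$. Therefore

$$Z(s)=\frac{E(s)+E(-s)}{E(s)-E(-s)}$$

maps the open right half-plane into itself. If $a_1=0$, it follows that $P$ has no zero outside $[0,\infty)$. If $a_1>0$, such zeros correspond to fixed points of $a_0Z/a_1$. This map is not the identity, because $Z(s)\to1$ as $s\to+\infty$. By Schwarz's lemma it has at most one fixed point, and its derivative there is not $1$. By symmetry that point is real. So all zeros of $P$ are real, and at most $j$ are negative, counting multiplicity.

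We next recall the classical interlacing argument. Let $f$ be a real entire function of order $1/2$ whose zeros $z_k$ are real and bounded below. Hadamard's factorization gives $f'/f=\sum(x-z_k)^{-1}$. This sum is nonreal off the real axis, negative to the left of the first zero, and strictly decreasing between zeros. Hence the zeros of $f'$ are real and interlace those of $f$. In particular, $f'$ has no more zeros than $f$ in any interval $(-\infty,y)$.

On $[0,\infty)$,

$$P=-\sqrt{(x+p^2)(a_0^2+a_1^2x)}\,\sin\psi .$$

Its first zero there is $\Omega_a^2$, and $P'<0$ on $[\Omega_a^2,\Omega_b^2]$. Let $x_m>\Omega_b^2$ be the next zero of $P'$. By interlacing, $P'$ has at most $j$ zeros in $(-\infty,x_m)$, and so do $P''$ and $P'''$. Since $F'''=\lambda P'''$, Rolle's theorem allows $F'$ at most $j+2$ zeros in that interval.

Suppose the four points exist. As $F$ is analytic and nonconstant, $F'$ takes the signs $-,+,-$ in that order on $(0,\Omega_b^2)$. Also $F'(x_m)=Q'(x_m)>0$, because $x_m>\Omega_a^2\ge\Omega_0^2$ and $\Omega_0^2$ is the larger root of $Q$. If $a_1>0$, then $F\to-\infty$ as $x\to-\infty$, so $F'>0$ at some negative point. Thus $F'$ has at least $j+3$ zeros in $(-\infty,x_m)$, a contradiction. $\square$

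**Lemma 3.** *If $0\le h<h^\star$, there are $\lambda>M_0$ and $\varepsilon>0$ such that $\Pi_\lambda\ge\varepsilon(1+M^2)$ for all $\Omega\ge0$.*

*Proof.* Since $M$ is bounded and $\Pi_\lambda\to\infty$, pointwise positivity suffices. If $h=0$, then $\sin\psi<0$ everywhere, and any large $\lambda$ works.

Let $h>0$. Since $h<h_{\rm lin}$, we have $\Omega_a>\Omega_0$. Hence $r/\sin\psi$ attains a minimum $\lambda_+$ on $(\Omega_a,\Omega_b]$, say at $\Omega_2$. If $\Omega_2>\Omega_1$, then $r(\Omega_2)>M_0$. Otherwise, $h<H(\Omega_2)$ gives $\sin\psi<r/M_0$ at $\Omega_2$. In both cases $\lambda_+>M_0$.

Because $r$ increases, $r\ge\lambda_+\sin\psi$ on all of $[\Omega_a,\infty)$. So $\Pi_\lambda>0$ there whenever $0<\lambda<\lambda_+$. Moreover,

$$\Pi_{\lambda_+}(0)=M_0(\lambda_+-M_0)>0,\qquad \Pi_{\lambda_+}(\Omega_a)>0,\qquad \Pi_{\lambda_+}(\Omega_2)=0 .$$

A nonpositive value in $(0,\Omega_a)$ would therefore contradict Lemma 2. Thus $\Pi_{\lambda_+}>0$ on $[0,\Omega_a]$, and any $\lambda$ slightly below $\lambda_+$ works. $\square$

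For $h<h^\star$, fix these $\lambda$ and $\varepsilon$, and put $\Phi(b,w)=|\dot b|^2-|w|^2-\lambda b^Tw$.

**Lemma 4.** *Let $T\ge T_0+h$. Let $b,w:[T_0,T]\to\mathbb R^3$ be continuous and piecewise $C^1$, and suppose that they satisfy (5b) in place of $\alpha,\omega$ on $[T_0+h,T]$. Let $B$ be the supremum of $|b|+|\dot b|+|w|$ on $[T_0,T_0+h]\cup[T-h,T]$. Then*

$$\frac\varepsilon4\int_{T_0}^T\left(|b|^2+|w|^2\right)\le\int_{T_0}^T\Phi(b,w)+CB^2 .$$

*Proof.* Extend $b$ to $\mathbb R$ by linear ramps to zero of unit duration. Let $\tilde w$ be the response of $-G$ to this signal, starting from rest. Parseval's identity and Lemma 3 give

$$\int_{\mathbb R}\Phi(b,\tilde w)\ge\varepsilon\int_{\mathbb R}\left(|b|^2+|\tilde w|^2\right).$$

Up to time $T_0+h$, only the first ramp drives $\tilde w$, so $|\tilde w|\le CB$ there. On $[T_0+h,T]$, the difference $w-\tilde w$ decays at rate $p$. Hence $\|w-\tilde w\|_{L^2(T_0,T)}\le CB$ and $|\tilde w(T)|\le CB$. After $T$, the forcing is at most $CB$ and ends by $T+h+1$. The parts of both integrals outside $[T_0,T]$ are thus at most $CB^2$ in magnitude. Replacing $\tilde w$ by $w$ on $[T_0,T]$ and using Young's inequality proves the claim. $\square$

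*Proof of Theorem 1.* Let $z(t)=\omega(t+h)+a_1\alpha(t)$ for $t\ge-h$. Between switches,

$$\dot z=-pz+p(a_1-M_0)\alpha .\tag{9}$$

**Part (a).** Take $T_0$ after the last switch. Since $\alpha$ is bounded, (9) shows that $\omega$ is bounded. By (4) and (5b), so are $\dot\alpha$ and $\dot\omega$. Also, (4) gives $\Phi(\alpha,\omega)\le-\lambda\dot U$. Lemma 4 then yields $\alpha,\omega\in L^2$, and both tend to zero because their derivatives are bounded. The function $\gamma$ can vanish only at $0$ and $2\pi$, so $q\to\mathbf 1$ or $q\to-\mathbf 1$. The second case requires $\bar\Theta=2\pi$.

**Part (b).** Set

$$A=\max_{[0,\bar\Theta]}\gamma,\quad D=\gamma(\bar\Theta)+\gamma(2\pi-\bar\Theta),\quad \ell=2\bar\Theta-2\pi,\quad K=M_0+4a_1,\quad \mu=1+\frac{a_1}p .$$

Then $D\le2A$ and $c=17\mu K/M_0$. At each switching time $t_k$, $\alpha$ jumps by a vector $\Delta_k$ of norm $D$, and $U$ drops by at least $cAD$. Between consecutive switches, $\int|\omega|\ge\ell$. Condition (8) implies $\ell\ge cD$, and hence $\ell\ge2D$ and $4a_1D\le p\ell$.

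*Step 1: a velocity bound.* This step uses (8) only through $4a_1D\le p\ell$. Comparing each term except the last with the integral over $[t_k,t_{k+1}]$ gives

$$\sum_{t_k\le t}e^{-p(t-t_k)}\le1+\frac1\ell\int_{-h}^te^{-p(t-t')}|\omega(t')|\,dt' .$$

Solving (9), with the jumps $a_1\Delta_k$ of $z$, we obtain for $t\ge0$

$$|\omega(t)|\le|\omega(0)|e^{-pt}+KA+\frac p4\int_{-h}^{t-h}e^{-p(t-h-t')}|\omega(t')|\,dt' .$$

Choose $\nu\in(0,p)$ with $pe^{\nu h}\le2(p-\nu)$. Then

$$|\omega(t)|<\tfrac32KA+2X(0)e^{-\nu t}\qquad(t\ge-h).\tag{10}$$

Indeed, at a first time of equality, the preceding estimate would give the smaller bound $\frac{11}8KA+2X(0)e^{-\nu t}$.

*Step 2: the cost of a switch.* Suppose that $|\omega|\le2KA$ on $[T_0,\infty)$, where $T_0\ge-h$. Let $N$ count the switches in $(T_0,T]$. Define

$$\eta(t)=\sum_{T_0<t_k\le t}\Delta_ke^{-K(t-t_k)},\qquad \dot\zeta+p\zeta=-(a_0-Ka_1)\,\eta(t-h),$$

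with $\zeta=0$ up to time $T_0+h$. The functions $b=\alpha-\eta$ and $w=\omega-\zeta$ are continuous and satisfy the hypotheses of Lemma 4.

Switches are at least $\ell/(2KA)$ apart, so $|\eta|\le D(1+2A/\ell)\le3A$. Since $|a_0-Ka_1|\le p\mu K$, we also have

$$|\zeta|\le3\mu KA,\qquad \int_{T_0}^T|\eta|\le\frac{DN}K,\qquad\int_{T_0}^T|\zeta|\le\mu DN .$$

Using $\dot b=\dot\alpha+K\eta$, $|b|\le4A$, and $\alpha^T\omega-b^Tw=\eta^T\omega+b^T\zeta$, we find

$$\Phi(b,w)-\Phi(\alpha,\omega)\le7K^2A|\eta|+4KA|\zeta|+\lambda\left(2KA|\eta|+4A|\zeta|\right).$$

The integral of the right side is at most $\mu(11K+6\lambda)ADN$. On the other hand, (4) and the drops of $U$ give

$$\int_{T_0}^T\Phi(\alpha,\omega)\le\lambda U(\Theta(T_0))-\lambda cADN .$$

Because $\lambda>M_0$ and $K\ge M_0$, we have $\lambda c>\mu(11K+6\lambda)$. Lemma 4 and the bound $\int_{T_0}^T(|\eta|^2+|\zeta|^2)\le CN$ therefore yield

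$$N+\int_{T_0}^T\left(|\alpha|^2+|\omega|^2\right)\le C\left[U(\Theta(T_0))+B^2\right].\tag{11}$$

Here $B\le C$, so there are finitely many switches. By (a), the solution converges to $(\mathbf 1,0)$. Since $\eta$ and $\zeta$ also tend to zero, the contribution of $[T-h,T]$ to $B$ vanishes as $T\to\infty$.

The contribution of $[T_0,T_0+h]$ is at most $CX(T_0+h)$. Indeed, either $\eta=\zeta=0$ on that interval, or it contains a switch and $X(T_0+h)\ge2\pi-\bar\Theta$. Finally, $U\le\Theta^2/2$ and $\Theta\le C\gamma(\Theta)$ on $[0,\bar\Theta]$. Applying (11) from every later starting time gives

$$I(t):=\int_t^\infty\left(\Theta^2+|\omega|^2\right)\le CX(t)^2\qquad(t\ge T_0+h).\tag{12}$$

*Step 3: exponential decay.* Let $t_*$ be the least $t\ge0$ with $4X(0)e^{-\nu(t-h)}\le KA$. By (10), Step 2 applies with $T_0=t_*-h$. If $t_*>0$, then $X(0)e^{-\nu t}\ge KAe^{-\nu h}/4$ on $[0,t_*]$, so (10) gives $X(t)\le Ce^{-\nu t}X(0)$ on that interval.

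Switches decrease $\Theta$, and almost everywhere

$$\dot\Theta\le|\omega|,\qquad|\dot\omega(t)|\le p|\omega(t)|+a_0\Theta(t-h)+a_1|\omega(t-h)| .$$

Let $L=1+2h$. Gronwall's inequality gives $X(t)\le CX(t_*)$ on $[t_*,t_*+L]$. For later $t$, averaging the same inequalities over intervals of unit length gives

$$X(t)^2\le C\,[I(t-L)-I(t)] .$$

Combined with (12), this yields $I(t)\le\frac C{1+C}I(t-L)$. Hence $X(t)\le Ce^{-\nu'(t-t_*)}X(t_*)$ for $t\ge t_*$, with $\nu'>0$ independent of the solution. The equilibrium is GES with rate $\min\{\nu,\nu'\}$.

**Part (c).** No switch occurs near $(\mathbf 1,0)$. In the variable $\Theta u$, each axis of the linearization has the characteristic equation

$$s^2+ps+(a_0+a_1s)e^{-sh}=0 .$$

We use the standard root-crossing analysis [13]. The equation is stable at $h=0$, and $s=0$ is never a root. A root $i\Omega$ with $\Omega>0$ requires $M=\Omega$ and $\psi\in2\pi\mathbb Z$. This happens exactly when $\Omega=\Omega_0$ and $h=h_{\rm lin}+2\pi k/\Omega_0$ for an integer $k\ge0$. At each such point,

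$$\operatorname{Re}\left(\frac{ds}{dh}\right)^{-1}=\frac{Q'(\Omega_0^2)}{a_0^2+a_1^2\Omega_0^2}>0 .$$

So the linearization is exponentially stable exactly when $h<h_{\rm lin}$, and in that case the nonlinear loop is locally exponentially stable. Conversely, rescaled small solutions converge on bounded time intervals to solutions of the linearization. A local exponential bound would therefore pass to the linearization.

If $h^\star\le h<h_{\rm lin}$, then $H(\Omega)=h$ for some $\Omega\in(\Omega_0,\Omega_1]$. At this frequency, $\psi=\arcsin(r/M_0)\in(0,\pi/2]$ and $\Lambda^2=M^2+Mr=\Omega^2$. The quaternion profile thus satisfies (7). The solution in Lemma 1 has $\Theta\le\pi$, so it never triggers a switch.

**Part (d).** We first show that $H'(\Omega_0)>0$ implies $h^\star=h_{\rm lin}$. Take $h=h_{\rm lin}$ and $\lambda=M_0$. Then $\Pi_\lambda$ vanishes at $0$ and at $\Omega_0=\Omega_a$, and $\Pi_\lambda'(\Omega_0)=M_0\Omega_0^2H'(\Omega_0)>0$. So $\Pi_\lambda$ is negative just before $\Omega_0$ and positive just after it. By Lemma 2, it stays positive on $(\Omega_0,\Omega_b]$. It follows that $\Omega_1<\Omega_b$ and that $\psi<\arcsin(r/M_0)$ on $(\Omega_0,\Omega_1]$. Thus $H>h_{\rm lin}$ on that interval.

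Now let $\beta=\arctan(p/\Omega_0)$ and $\delta=\arctan(a_1\Omega_0/a_0)$. From $M(\Omega_0)=\Omega_0$ we obtain

$$M_0=\frac{\Omega_0\cos\delta}{\sin\beta},\qquad\frac{a_1}p=\frac{\sin\delta}{\sin\beta},\qquad r'(\Omega_0)=2(\cos^2\delta+\cos^2\beta).$$

Also $\Omega_0\varphi'(\Omega_0)=\sin\delta\cos\delta-\sin\beta\cos\beta$. Therefore

$$\frac{\Omega_0^2H'(\Omega_0)}{\sin\beta}=2\cos\delta+\frac{2\cos^2\beta}{\cos\delta}-\cos\beta-\frac\beta{\sin\beta}-\frac{a_1}p\left(\frac\delta{\sin\delta}-\cos\delta\right),$$

where the last term is zero if $a_1=0$. If $p\ge2a_1$, then $\delta\le\pi/6$ and that term has magnitude below $0.091$. The function

$$\frac{\beta}{\sin\beta}=\int_0^\infty\frac{dy}{1+2y\cos\beta+y^2}$$

is convex in $\cos\beta$, so it is at most $\frac\pi2-(\frac\pi2-1)\cos\beta$. Consequently,

$$\frac{\Omega_0^2H'(\Omega_0)}{\sin\beta}\ge\sqrt3-\frac\pi2-0.091+2\cos^2\beta-\left(2-\frac\pi2\right)\cos\beta>0.04 .$$

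For the last claim, fix $a_0,a_1>0$ and let $p\to0$. Then $h_{\rm lin}$ has a positive limit. Since $M_0\to\infty$ and $r\le\Omega^2\sqrt{\Omega^2+p^2}/a_0$, we have $\Omega_1\to\infty$. Hence $h^\star\le3\pi/(2\Omega_1)\to0$. $\square$

### D. Discussion

We first return to the undelayed theorem of [1], using the original gains and $\gamma$. On a fixed axis, while $0<\Theta<2\pi$,

$$\frac d{dt}\left(\dot\Theta+k_\omega\Theta+k_\delta\gamma\right)=-k_\alpha\gamma .$$

If $\dot\Theta(0)>2\pi(1+k_\omega)+(k_\alpha+k_\delta)\gamma(2\pi)$, the angle reaches $2\pi$ within unit time. The domain in that theorem is therefore not invariant. Hysteresis repairs this, and reweighting the Lyapunov function of [1] removes the gain condition. Neither (3) nor (8) is needed in this elementary case.

**Proposition 1.** *Let $h=0$, $k_\alpha,k_\delta,k_\omega>0$, and $\bar\Theta\in(\pi,2\pi)$. For every $C^1$ class $\mathcal K$ function $\gamma$, the point $(\mathbf 1,0)$ is globally asymptotically stable. It is GES if $\gamma'(0)>0$.*

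*Proof.* The function $V=\frac12|\omega+k_\delta\alpha|^2+(k_\alpha+k_\delta k_\omega)U$ is positive definite and proper on $\{\Theta\le\bar\Theta\}$. Between switches,

$$\dot V=-k_\alpha k_\delta|\alpha|^2-k_\omega|\omega|^2 .$$

At a switch, $u^T\omega\ge0$ and $\gamma(2\pi-\bar\Theta)<\gamma(\bar\Theta)$. So the first term of $V$ does not increase, and the second drops by a fixed amount. This proves the first claim. If $\gamma'(0)>0$, both $V$ and $-\dot V$ are comparable to $\Theta^2+|\omega|^2$. $\square$

With delay, the sine bound becomes essential.

**Proposition 2.** *Consider the unswitched loop with $\gamma\in C^1[0,2\pi]$, $\gamma(0)=0$, and $g>0$.*

*(i) If $\gamma(2\pi)>0$, as for every class $\mathcal K$ function, there is a coning solution for all gains and every $h\in(0,h_{\rm lin})$.*

*(ii) If $\gamma(\Theta_0)>2g\sin(\Theta_0/2)$ at some $\Theta_0\in(0,2\pi)$, there are positive gains and a delay $h<h^\star$ that produce a coning solution with angle $\Theta_0$.*

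*Proof.* (i) As $\psi$ runs from $0$ to $\pi$, the angle in Lemma 1 varies continuously from $0$ to $2\pi$. The difference

$$\frac{\gamma(\Theta)}{2g\sin(\Theta/2)}-\frac\Omega\Lambda$$

tends to $1-\Omega_a/M(\Omega_a)<0$ at the first end and to $+\infty$ at the second. So (7) holds somewhere between them.

(ii) Put $\kappa=2g\sin(\Theta_0/2)/\gamma(\Theta_0)<1$, and fix $p$ with $\kappa'=\kappa\sqrt{1+p^2}/p<1$. For small $M_0>0$, let $y>0$ solve $y^2+M_0y=\kappa^2\sin^2(\Theta_0/2)$. Write

$$\kappa\cos(\Theta_0/2)+iy=\hat Me^{i\hat\psi},\qquad 0<\hat\psi<\pi .$$

Then $\hat M<\kappa$, and $\hat M\to\kappa$ as $M_0\to0$. Choose

$$a_0=M_0p,\qquad a_1=\sqrt{\hat M^2(1+p^2)-a_0^2}\le\kappa'p,\qquad h=\hat\psi+\varphi(1)<2\pi .$$

At $\Omega=1$ we have $M=\hat M$, $\psi=\hat\psi$, and $\Lambda=\kappa$. Lemma 1 thus gives a coning solution with angle $\Theta_0$.

It remains to check that $h<h^\star$. Since $M(\Omega)\le M_0+\kappa'\Omega$ and $\Omega_1\le M(\Omega_1)+M_0$, we have $\Omega_1\le2M_0/(1-\kappa')$. Hence $h^\star\ge\varphi(\Omega_1)/\Omega_1\to\infty$ as $M_0\to0$. $\square$

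The half-angle sine is therefore the largest profile with a given initial slope for which Theorem 1(a) holds for all gains.

Condition (8) can be met for any gains in two ways. First, if $\gamma$ is admissible on $[0,2\pi]$, every threshold close enough to $2\pi$ works, because the right side of (8) tends to zero while the left side does not.

Second, for any fixed threshold, one can use the increasing sigmoid of [1], written as $\gamma=g\rho\tanh(\Theta/\rho)$. It is admissible when

$$\rho\le\min\{4/3,\ 2\sin(\bar\Theta/2)\}.\tag{13}$$

Indeed, on $[0,\pi/2]$ we have

$$\gamma'/g\le(1+9\Theta^2/16)^{-1}\le1-\Theta^2/8\le\cos(\Theta/2),$$

and on $[\pi/2,\bar\Theta]$ we have $\gamma/g<\rho\le2\sin(\Theta/2)$. As $\rho\to0$, the two sides of (8) have orders $\rho$ and $\rho^2$, so (8) holds for small $\rho$. This gap condition is only sufficient, as the next section shows.

## IV. Worked Examples

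### A. The Flight-Tested Parameters

The experiments in [1] use $k_\alpha=1000$, $k_\delta=10$, $k_\omega=100$, and $\gamma=\tanh(3\Theta/4)$. Here $G(s)=7.5e^{-sh}$, and Theorem 1(d) gives $h^\star=h_{\rm lin}=\pi/15\approx0.209$ s. We replace the predictive direction selection of [1] by hysteresis at $\bar\Theta=3\pi/2$. Then (13) holds but (8) fails, so we bound the switches directly.

**Proposition 3.** *This loop is globally asymptotically stable and locally exponentially stable for $h<\pi/15$. It is not locally exponentially stable for $h\ge\pi/15$.*

*Proof.* By Theorem 1(a) and (c), it suffices to exclude infinitely many switches when $h<\pi/15$. In the original units, $|\alpha|<1$ and

$$\omega(t)=-10\alpha(t-h)+z(t-h).$$

Between switches $\dot z=-100z$, and each jump of $z$ has norm below $19$. Since $\ell=\pi$ and $4\cdot19\le100\pi$, Step 1 above shows that $\omega$ is bounded.

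Suppose there are infinitely many switches, and let $T\in(0,\infty]$ be the lower limit of their spacings. Fix $L<T$. If an interval $\mathcal J$ has length at most $L$, its translates $\mathcal J-t_k$ are disjoint for large $k$. For all sufficiently late such intervals, it follows that

$$\int_{\mathcal J}|z|\le0.2,\qquad\int_{\mathcal J}|\omega|\le10|\mathcal J|+0.2 .\tag{14}$$

If $T$ is finite, covering a nearly minimal spacing by two such intervals gives $\pi\le10T+0.4$. So $T>0.27$ in all cases.

After a late switch $t_k$, we therefore have $|z(t)|\le20e^{-100(t-t_k)}$ until the next switch. By (14), $\Theta\le\pi/2+2.7<4.3$ on $[t_k,t_k+0.25]$. Before the next switch, $\Theta$ must reach $4.3$ for a first time $t$. Put $t'=t-h>t_k+0.04$.

By (14), the spherical distance from $q(t')$ to $q(t)$ is at most $1.15$. Also $m(t)m(t')\le\cos^2 2.15$, and so

$$n(t)^Tn(t')\ge\cos1.15-\cos^2 2.15>0.1 .$$

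By concavity, $\gamma(\Theta)\ge\frac12\min\{1,\Theta/2\}\ge\frac12\sin(\Theta/2)$. Hence $u(t)^T\alpha(t')>0.05$, and

$$\dot\Theta(t)<-0.5+20e^{-4}<0 .$$

This contradicts the choice of $t$. $\square$

### B. A Case in Which Linearization Misleads

Take $\gamma=2\sin(\Theta/2)$, $k_\alpha=k_\delta=1$, and $k_\omega=0.01$. These gains satisfy the inequality required in [1]. Formula (6) gives $\Omega_0\approx1.272$ and $h_{\rm lin}\approx0.717$, whereas $h^\star\le H(8)<0.27$. For every $h\in[0.27,0.71]$, the equilibrium is locally exponentially stable, yet there is a coning solution that no hysteresis threshold removes.

## V. Conclusion

For axis–angle laws that satisfy (3), formula (6) gives the exact worst-case margin for global convergence under a constant attitude-feedback delay, for all positive gains. Below this margin, hysteresis that satisfies (8) gives global exponential stability. When $k_\omega\ge2gk_\delta$, the margin is the one predicted by linearization. We have not determined the least sufficient hysteresis gap. The analysis also does not cover delayed rate feedback, variable delay, uncertain inertia, or torque saturation.
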